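# How Many Rounds Does It Take to Probe for a Minimum?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent random variables with known distributions on $\{0,\dots,M\}$ can be probed at a cost, and we want the smallest observed value to be small in expectation. Goel, Guha and Munagala showed that one batch of probes, costing $O(\log\log M)$ times the budget, can be chosen efficiently to nearly match the best *batch* within the budget. We ask how much extra budget $r$ batches need in order to nearly match the best *adaptive policy*.

For unit costs we determine this overhead up to an absolute constant, for every $M$, every $r$ and every budget of $k>r$ probes. If $k\ge\log\log M$, it is the iterated logarithm $\Theta(\log^{(r+1)}M)$. If $k\le 2r$, it is $\Theta((\log\log M)^{1/r})$, and no budget is worse. The lower bound is unconditional, and holds even when the objective may be off by a factor $2^{(\log M)^{0.99}}$. The matching algorithm is efficient and loses a factor $1+\epsilon$ for any fixed $\epsilon>0$. For arbitrary costs, we show that $\Theta(\log\log\log M)$ rounds are necessary and sufficient for constant overhead. We also find the one-round overhead up to an additive constant, for every approximation factor between $8$ and $M$.

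## 1 Introduction

A system that must select a low-latency route or a lightly loaded server can measure some of the candidates before it commits. Measurements use bandwidth, which limits their total cost. They also take time, which limits how often the system can wait for answers before sending more probes. Goel, Guha and Munagala [8] modeled the first limit by the MINIMUM-ELEMENT problem, in which all probes are sent together, and asked about probes that depend on earlier answers. Wang, Gupta and Williams [11] studied the opposite extreme, in which probes are sent one at a time. This paper determines what lies in between.

**Problem 1.** *Independent variables $X_1,\dots,X_n$ on $\{0,\dots,M\}$ have known distributions and probing costs $0<c_i\le C$. The value of a policy is the expectation of the smallest outcome it observes. Let OPT be the least value of a fully adaptive policy that never spends more than $C$. An $r$-round policy probes $r$ batches, choosing each after seeing the earlier ones. How much must an $r$-round policy be allowed to spend in order to have value close to OPT?*

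Some extra budget is unavoidable, as was observed in [11]. The following example shows why.

**Example 1.1.** *Let $H$ be large. The variables $Z,Y_1,Y_2$ equal $H^3$ with probabilities $1/H$, $1/H$, $1/H^2$, and otherwise equal $H$, $1$, $H$ respectively. Their costs are $\frac12,1,1$, and $C=\frac32$. Probe $Z$, and then probe $Y_1$ if $Z=H$ and $Y_2$ if not. This has value at most $4$. Every single batch within the budget omits $Y_1$ or $Y_2$, and has value at least $H$.*

The *overhead* of $r$ rounds on a class of instances is the infimum of those $\beta\ge1$ for which every instance has an $r$-round policy of cost at most $\beta C$ and value at most $\alpha\cdot\mathrm{OPT}$. We take $\alpha=2$ unless we say otherwise. The cost of a policy always means its maximum over all outcomes.

### 1.1 Results

Let $M\ge4$ and $K=\log\log M$, with logarithms to base 2. A *schedule* for $(r,K)$ is a real sequence $1\le w_1\le\dots\le w_\ell$ with $\ell\le r$ and $w_\ell\ge K$. Define

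$$\Gamma(k,r,K)=\inf_{\text{schedules}}\left[\,w_1+\sum_{i=1}^{\ell-1}\frac{w_{i+1}}{w_i}\Big(2^{-w_i}+\frac1k\Big)\right].\tag{1}$$

Our main result is that **with unit costs and a budget of $k>r$ probes, the overhead of $r$ rounds is $\Theta(\Gamma(k,r,K))$**, where the constants are absolute. (For $k\le r$ the overhead is trivially 1.)

The lower bound (Theorem 3.4) applies to randomized policies with unlimited computing power. It persists for $\alpha=2^{(\log M)^{1-\eta}}$, for any fixed $\eta\in(0,1)$. The algorithm (Theorem 5.3) has value $(1+\epsilon)\mathrm{OPT}$ and cost $O(\Gamma+\log\frac1\epsilon)\,C$, and it needs only that every cost is at most $C/k$.

Write $\log^{(0)}x=x$ and $\log^{(i+1)}x=\max\{1,\log\log^{(i)}x\}$. The first two items below evaluate (1), and the last two concern arbitrary costs.

1. With unit costs, $k>r$ and $k\ge K$, the overhead is $\Theta(\log^{(r+1)}M)$. Each further round removes one logarithm. Constant overhead needs $\log^*M-O(1)$ rounds, and $\log^*M$ rounds suffice.

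2. With unit costs and $r<k\le2r$, the overhead is $\Theta(K^{1/r})$. This is the worst case over all $k$.

3. With arbitrary costs, the overhead lies between $\Omega(x)$ and $O(x\min\{r,\log 2x\})$, where $x=K^{1/r}$ (Theorem 6.2). So $\Theta(\log\log\log M)$ rounds are necessary and sufficient for constant overhead. The bound $O(x\log 2x)$ is an existence result, with no claim about running time.

4. With arbitrary costs and $8\le\alpha\le M$, the overhead of one round is within an additive $4$ of $\log\log M-\log\log\alpha$ (Theorem 4.3). Moreover, the greedy algorithm of [8], given twice its usual budget, is within a factor $4(1+\epsilon)$ of the *adaptive* optimum (Theorem 4.2).

Thus the $\log\log$ guarantee of [8] extends to the adaptive benchmark. Against that benchmark it cannot be improved without additional rounds, and (1) says how much each round is worth.

Both main bounds view the problem as a search among about $K$ positions. Near the answer, a comparison requires a constant fraction of the budget. A comparison that may be off by $w$ positions requires only a $2^{-\Theta(w)}$ fraction, but it always requires at least one probe. These two effects give the terms $2^{-w_i}$ and $1/k$ in (1).

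### 1.2 Related Work

The closest work is [11]. It gives an adaptive policy of value at most $4\,\mathrm{OPT}$ and cost $O(C\log\log M)$, by a binary search over thresholds that takes $O(\log\log M)$ rounds. We use its lower bound on OPT (Lemma 2.1) and its idea of searching over thresholds. Our algorithm obtains that cost, with factor $1+\epsilon$, in one round. With $O(\log\log\log M)$ rounds its cost falls to $O(C+\max_ic_i\cdot\log\log\log M)$ for fixed $\epsilon$. The use of logarithms of tail probabilities, which makes them additive, comes from the covering programs of [8]. We know of no earlier lower bound on the overhead that grows with $M$.

For the expected *maximum*, and for monotone submodular objectives in general, one batch is within a factor 2 of the adaptive optimum with no extra budget [4]. For the minimum, the non-adaptive problem is NP-hard [5, 8]. Doubly logarithmic bounds also occur in an online version, where the resource is the number of accepted values [3].

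Rounds of adaptivity have been studied for stochastic submodular cover [2, 7], where the goal is to minimize expected cost. Our adversary walks down a tree one level per round, as in the lower bound of [7] for correlated items and in pointer chasing [9]. Iterated-logarithm trade-offs are known for finding the most biased coins [1] and for sparse set disjointness [10]. Searching with unreliable comparisons is classical [6]. Our variables are independent and their distributions are known, so the input contains no hidden answer. The search problem arises from rare outcomes that dominate the expectation.

## 2 Minimum-Element with Rounds: Preliminaries

For a set $S$ of variables, let $c(S)=\sum_{i\in S}c_i$, $X(S)=\min_{i\in S}X_i$ and $f(S)=\mathbf E[X(S)]$, with $X(\emptyset)=M$. The *output* of a policy is $X(S)$ for the set $S$ it probes. Define the *envelope*

$$p(t)=\min\{\Pr[X(S)>t]:\ c(S)\le C\}.$$

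**Lemma 2.1** ([11, Lemma 3.1]). *The output of an adaptive policy of cost at most $C$ exceeds $t$ with probability at least $p(t)$. Hence $\mathrm{OPT}\ge\sum_{t=0}^{M-1}p(t)$.*

We call the bracket in (1) the *price* of the schedule. The next lemma evaluates $\Gamma$.

**Lemma 2.2.** *Let $k,r\ge1$ be integers and let $K\ge1$.*

1. *$\Gamma$ is non-decreasing in $K$, and $\Gamma(k,r,cK)\le c\,\Gamma(k,r,K)$ for $c\ge1$.*
2. *$\Gamma=O((1+r/k)K^{1/r})$. If $k\le2r$, then $\Gamma\ge K^{1/r}/3$.*
3. *$\Gamma\ge\frac16\log^{(r-1)}K$. If $k\ge K$, then $\Gamma=O(\log^{(r-1)}K)$.*

*Proof.* (1) Monotonicity is immediate. Multiplying a schedule by $c$ multiplies its price by at most $c$.

(2) For the upper bound take $w_i=x^i$ for $i\le r$, where $x=\max\{2,K^{1/r}\}$. For the lower bound, take a schedule of price $\gamma\ge1$ and extend it to length $r$ by repeating its last term. Since $k\le 2r$, the $r$ numbers $w_1,w_2/w_1,\dots,w_r/w_{r-1}$ sum to at most $2r\gamma+r\le3r\gamma$. Their product is at least $K$, so $K^{1/r}\le3\gamma$.

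(3) A schedule of price $\gamma$ has $w_1\le\gamma$ and $w_{i+1}\le\gamma w_i2^{w_i}$. Hence $w_i\le z_i$, where $z_1=\gamma$ and $z_{i+1}=8^{z_i}$. Since $\log(6z_{i+1})\le6z_i$ and $K\le 6z_r$, we get $\log^{(r-1)}K\le6\gamma$.

For the upper bound let $t_1=\lceil\log^{(r-1)}K\rceil$ and $t_{i+1}=2^{t_i}$. Let $\ell\le r$ be the first index with $t_\ell\ge K$, and put $w_i=2\min\{t_i,K\}$. Then $w_{i+1}/w_i\le\min\{t_{i+1},K\}$. The $t_i$ at least double, so the price is at most $2t_1+\sum_i2^{-t_i}+3K/k\le2t_1+4$. $\square$

## 3 The Lower Bound

In this section all costs are 1 and the budget is $k>r$. Fix an integer $\beta\ge1$. We construct an instance that defeats every $r$-round policy with $Q=\beta k$ probes.

### 3.1 The Instances

The construction has integer parameters $m,g\ge1$ and *positions* $1,\dots,N$. Let

$$u_x=4^xg,\qquad v_1=1,\qquad v_{x+1}=2^{u_x}\quad(1\le x\le N).$$

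We will ensure that $v_{N+1}\le M$. Positions carry independent coins, and a coin of *weight* $z$ fails with probability $2^{-z}$. There are two kinds of position.

- A *separator* $x$ carries one coin of weight $u_x$.
- A *weak* position $x$ carries $m$ coins of weight $u_x/m$ each.

Each coin belongs to exactly one variable. A variable equals $v_x$, where $x$ is the least position at which one of its coins succeeds, and equals $v_{N+1}$ if all its coins fail. The variables are therefore independent. Each coin at a weak position forms a variable by itself.

Positions are arranged into *gadgets*. A *line* of length $w$ consists of $w$ consecutive weak positions. The *join* of several gadgets places them from left to right, with a new separator between each two neighbors. The coins of the new separators form one new variable, called the *pointer* of the join. The join of a single gadget is that gadget. Note that every gadget has fewer separators than weak positions.

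Let $B=\lceil Q/m\rceil$. A *star* is the join of $4B$ lines of length 1. Define

$$\nu_0=1,\qquad \nu_{i+1}=\nu_i\,(B\,4^{\nu_i}+1).$$

Given a *leaf* gadget $G$, let $T(0,q)=G$, and let $T(s,q)$ be the join of

$$T(s-1,q),\ T(s-1,q-1),\ \dots,\ T(s-1,0).$$

By induction, $T(s,q)$ contains $\binom{q+s}{s}$ copies of $G$. We use the instance $T(s,Q)$ in two forms.

- **Type A:** $G$ is a star and $s=r-1$.
- **Type B:** $G$ is a line of length $\nu_\ell$ and $s=r-\ell$, for some $1\le\ell\le r$.

**Lemma 3.1.** *There is an adaptive policy of value at most $1+N^2$ that makes at most $r+m$ probes on type A, and at most $r+3m+1+2\log\nu_\ell$ probes on type B.*

*Proof.* A *certificate* for a position $a$ is one of the following events: $a$ is a separator and its coin fails; or $y\ge a$ is a weak position and its first $\lceil m4^{a-y}\rceil$ coins fail. A position $a$ has at most $N$ certificates, each of probability at most $2^{-u_a}=1/v_{a+1}$.

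The policy maintains an interval $(a,b]$ of positions, initially $(0,N]$, with two invariants. First, either $a=0$ or a certificate for $a$ has been observed. Second, the final output is at most $v_{b+1}$.

If the interval is a join, probe its pointer. Move to the constituent gadget immediately to the left of the first successful separator, or to the last gadget if there is none. All earlier separators of the pointer have failed, so both invariants are preserved.

If the interval lies in a line and has length $w=b-a\ge1$, let $d=\lfloor w/3\rfloor$. Probe the first $\lceil m4^{-d}\rceil$ coins at $y=b-d$. If one succeeds, set $b=y-1$. Otherwise set $a=y-d$. Again the invariants hold, and the new length is at most $2w/3$. A line of length 1 takes $m$ probes. A line of length $\nu$ takes at most $1+2\log\nu$ steps, and no length occurs twice. So it takes at most

$$m\sum_{w\ge1}4^{-\lfloor w/3\rfloor}+1+2\log\nu=3m+1+2\log\nu$$

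probes. In both types at most $r$ pointers are probed.

The policy stops when $a=b$. Its output is then at most $v_{a+1}$, and either $a=0$ or a certificate for $a$ has occurred. Summing over positions and certificates bounds the value by $1+N^2$. $\square$

### 3.2 The Adversary

**Lemma 3.2.** *On either type of instance, every $r$-round policy with at most $Q$ probes has value at least $2^{4g/3}$.*

*Proof.* By conditioning on its random bits, we may assume that the policy is deterministic. We may also assume that it probes no variable twice, and that a probe reveals all coins of the variable.

We run the policy against an adversary who maintains intervals of positions $[1,N]=W_0\supseteq W_1\supseteq\dots\supseteq W_r=\{x\}$. The adversary chooses $W_i$ deterministically after seeing which variables are in batch $i$. It then *forces* every coin of that batch at a position at most $\max W_i$ to fail, and tosses the other coins of the batch honestly. Let $z_i$ be the total weight of the coins of batch $i$ that lie in $W_i$. We show that the adversary can always achieve

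$$z_1+\dots+z_r\le u_x/3.\tag{2}$$

*The first $s$ rounds.* After round $i\le s$, the interval $W_i$ will be a copy of some $T(s-i,q)$ in which no variable has been probed, and the policy will have at most $q$ probes left. This holds for $i=0$. Suppose it holds for some $i<s$, and the next batch has $j\le q$ variables. One of the $j+1$ constituents $T(s-i-1,q),\dots,T(s-i-1,q-j)$ is untouched, and the adversary moves there. Thus $z_1=\dots=z_s=0$, and $W_s$ is a copy of $G$.

*The last round of type A.* Among the $4B$ weak positions of the star, some position $x$ has at most $Q/(4B)\le m/4$ coins in the batch. Choosing it gives $z_r\le u_x/4$.

*The last $\ell$ rounds of type B.* Suppose the current interval has length $\nu_{j+1}$. Cut it into $B4^{\nu_j}+1$ blocks of length $\nu_j$, and discard the leftmost. Some remaining block contains at most $Q/(B4^{\nu_j})\le m4^{-\nu_j}$ coins of the batch. The adversary moves to that block. If $a$ is its first position, each of its coins has weight at most $4^{\nu_j-1}u_a/m$, so this round contributes at most $u_a/4$ to (2). The first positions increase strictly from round to round and end at $x$. So the total is at most $\frac{u_x}{4}(1+\frac14+\frac1{16}+\cdots)=u_x/3$.

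This proves (2). Now consider any transcript that the adversary can produce. A forced coin of batch $i$ at a position at least $x$ lies in $W_i$. All coins at positions below $x$ together weigh $\sum_{y<x}u_y\le u_x/3$. So the forced coins weigh at most $2u_x/3$ in total.

The true probability of the transcript is the product of the probabilities of its coin outcomes. Its probability under the adversary is the same product with the forced coins left out. Hence the true probability is at least $2^{-2u_x/3}$ times the probability under the adversary.

In this transcript every probed coin at a position at most $x$ fails, so the output is at least $v_{x+1}=2^{u_x}$. The transcript therefore contributes to the true value at least $2^{u_x/3}\ge2^{4g/3}$ times its probability under the adversary. Summing over transcripts completes the proof. $\square$

### 3.3 Choosing the Parameters

**Lemma 3.3.** *For all integers $k>r\ge1$ and $\beta\ge1$, one can choose $m$ and the type, independently of $g$, so that the policy of Lemma 3.1 makes at most $k$ probes and $\Gamma(k,r,N)\le200\beta$.*

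*Proof.* We use the bound $\binom{Q+s}{s}\le(6Q/s)^s$, valid for $1\le s\le Q$.

**Case 1: $k\le2^{10\beta}r$.** Take type A with $m=k-r$, so that $k$ probes suffice. Since $k/(k-r)\le r+1\le2^r$, we have $B\le\beta2^r$. With $\rho=24Q/r$,

$$N\le8B\binom{Q+r-1}{r-1}\le8\beta\,2^r\Big(\frac{12Q}{r}\Big)^{r-1}=16\beta\rho^{r-1}.$$

So $w_i=16\beta\rho^{i-1}$, for $1\le i\le r$, is a schedule for $(r,N)$. As $\rho\le24\beta2^{10\beta}$, its price is at most

$$16\beta+2\rho\,2^{-16\beta}+r\rho/k\le16\beta+\beta+24\beta.$$

**Case 2: $k>2^{10\beta}r$.** Take type B with $m=\lfloor k/8\rfloor$. Then $k>1024$ and $B\le9\beta$. Let $\ell$ be the least index with $4^{\nu_\ell}\ge k$, or $r$ if that is smaller. Then $\ell\ge1$ and $4^{\nu_{\ell-1}}<k$, so $\nu_\ell\le k(Bk+1)\le k^3$. The number of probes is at most

$$k/1024+3k/8+1+6\log k\le k.$$

Let $w_i=3\nu_i$ for $1\le i\le\ell$. If $s=r-\ell\ge1$, continue for $s$ more terms with ratio $\rho=6Q/s$. Since $N\le2\nu_\ell\binom{Q+s}{s}$, this is a schedule for $(r,N)$. Its price has three parts.

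- The first term is $w_1=3(4B+1)\le111\beta$.
- For $i<\ell$ the ratio $w_{i+1}/w_i$ is at most $2B4^{\nu_i}$, and the $\nu_i$ are distinct positive integers with $4^{\nu_i}<k$. These terms sum to at most $2B\sum_{i<\ell}(2^{-\nu_i}+4^{\nu_i}/k)\le2B(1+\frac43)\le42\beta$.
- If $s\ge1$, then $4^{\nu_\ell}\ge k$, so $2^{-w_i}\le1/k$ for $i\ge\ell$. The last $s$ terms sum to at most $2s\rho/k=12\beta$.

The total is less than $200\beta$. $\square$

**Theorem 3.4.** *For every $\eta\in(0,1)$ there is an $M_0$ such that the following holds for all $M\ge M_0$ and $k>r\ge1$. Let $\beta$ be a positive integer with $\beta<\eta\,\Gamma(k,r,K)/400$. Then there is an instance on $\{1,\dots,M\}$, with unit costs and budget $k$, on which every $r$-round policy with at most $\beta k$ probes has value greater than $2^{(\log M)^{1-\eta}}\cdot\mathrm{OPT}$.*

*Proof.* Take the instance of Lemma 3.3. If $N>\eta K/2$, then Lemma 2.2(1) gives $\Gamma(k,r,K)\le\frac2\eta\Gamma(k,r,N)\le400\beta/\eta$, contrary to assumption. So $N\le\eta K/2$, that is, $4^N\le(\log M)^\eta$.

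Let $g=\lfloor(\log M)^{1-\eta}\rfloor$. Then $v_{N+1}=2^{4^Ng}\le M$. By Lemmas 3.1 and 3.2, the ratio of the policy's value to OPT is at least $2^{4g/3}/(1+K^2)$. This exceeds $2^{(\log M)^{1-\eta}}$ once $M$ is large in terms of $\eta$. $\square$

The overhead is always at least 1, and $\Gamma\le K$ is bounded for $M<M_0$. So the overhead is $\Omega(\Gamma)$ for all $M\ge4$ and $k>r$.

## 4 One Round and the Greedy Algorithm

For a single round and arbitrary costs we can be more exact. Assume $\mathrm{OPT}>0$, since otherwise some variable is identically zero and one probe suffices. Then $f(S)>0$ for all $S$. The key fact is that one more budget's worth of probes takes the square root of the gap to OPT.

**Lemma 4.1.** *For every set $A$ there is a set $S$ with $c(S)\le C$ and $f(A\cup S)\le2\sqrt{f(A)\cdot\mathrm{OPT}}$.*

*Proof.* If $f(A)\le\mathrm{OPT}$, take $S=\emptyset$. Otherwise, for real $t\in[0,M)$ let $F(t)=\Pr[X(A)>t]$. Let $p_A(t)$ be the minimum of $\Pr[X(S)>t]$ over sets $S$ of cost at most $C$ that are disjoint from $A$. Removing $A$ from a set attaining $p(t)$ shows that $F(t)p_A(t)\le p(t)$. So $\int_0^MFp_A\le\mathrm{OPT}$ by Lemma 2.1.

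Let $u=\sqrt{f(A)\,\mathrm{OPT}}<f(A)$, and choose $\tau$ with $\int_0^\tau F=u$. Since $p_A$ is non-increasing, $u\,p_A(\tau)\le\mathrm{OPT}$. For the set $S$ attaining $p_A(\tau)$,

$$f(A\cup S)\le\int_0^\tau F+p_A(\tau)\int_\tau^MF\le u+\frac{\mathrm{OPT}}{u}f(A)=2u.\qquad\square$$

Put $D(A)=\ln\frac{f(A)}{4\,\mathrm{OPT}}$. The lemma says that $D(A\cup S)\le D(A)/2$.

The greedy algorithm of [8] starts from $A=\emptyset$ and repeatedly adds the variable maximizing $(\ln f(A)-\ln f(A\cup\{i\}))/c_i$. By [8, Lemma 4.2], the function $-\ln f$ is submodular.

**Theorem 4.2.** *Every set $A$ reached by the greedy algorithm satisfies $D(A)\le e^{-c(A)/(2C)}\ln(M/\mathrm{OPT})$. In particular, $f(A)\le4(1+\epsilon)\mathrm{OPT}$ once*

$$c(A)\ge2C\Big(\ln\ln\frac{M}{\mathrm{OPT}}+\ln\frac1{\ln(1+\epsilon)}\Big).$$

*Proof.* Suppose $D(A)>0$. By Lemma 4.1 and submodularity, some variable lowers $D$ by at least $D(A)/(2C)$ per unit of cost. So the greedy choice $i$ has $D(A\cup\{i\})\le e^{-c_i/(2C)}D(A)$. Also $D(\emptyset)\le\ln(M/\mathrm{OPT})$, and once $D$ is non-positive it stays so. $\square$

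**Theorem 4.3.** *Let $8\le\alpha\le M$ and $\Lambda=\log\log M-\log\log\alpha$. With arbitrary costs, the overhead of one round for factor $\alpha$ lies between $\Lambda-4$ and $\Lambda+4$.*

*Proof.* For the upper bound, start from a set $A$ attaining $p(0)$. Then $f(A)\le Mp(0)\le M\cdot\mathrm{OPT}$, so $D(A)\le\ln M$. After $\lceil\Lambda+\log3\rceil$ applications of Lemma 4.1 we have $D\le\frac13\ln\alpha\le\ln(\alpha/4)$. The total cost is at most $(\Lambda+4)C$.

For the lower bound we may assume $\Lambda>4$. Let $g=\lfloor\log\alpha\rfloor+4\le\frac73\log\alpha$ and $N=\lfloor\log((\log M)/g)\rfloor\ge\Lambda-3$. Put

$$h_j=2^{j-1}g-1,\qquad t_0=1,\qquad t_j=2^{h_j}t_{j-1}\quad(1\le j\le N).$$

Then $t_N\le M$ and $h_j-\sum_{i<j}h_i=g+j-2$.

The variable $Z$ has cost $1/N$ and takes values $t_1,\dots,t_N$, with $\Pr[Z\ge t_j]=2^{1-j}/t_{j-1}$. For $1\le j\le N$, the variable $Y_j$ has cost 1. It equals $t_N$ with probability $2^{-h_j}$ and $t_{j-1}$ otherwise. The budget is $C=1+1/N$.

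Probing $Z$, and then $Y_j$ if $Z=t_j$, shows that

$$\mathrm{OPT}\le\sum_j\frac{2^{1-j}}{t_{j-1}}\big(t_{j-1}+2^{-h_j}t_j\big)\le4.$$

If a set $S$ omits $Y_j$, then, since $Y_i\ge t_j$ for all $i>j$,

$$f(S)\ge t_j\Pr[Z\ge t_j]\prod_{i<j}2^{-h_i}=2^{g-1}>4\alpha.$$

So factor $\alpha$ requires cost at least $N\ge(N-1)C\ge(\Lambda-4)C$. $\square$

## 5 A Matching Algorithm for Several Rounds

Scale so that $C=1$, and assume $c_i\le1/k$ for all $i$. If the variables cost less than 4 in total, we probe them all, and the output exceeds $t$ with probability at most $p(t)$. So assume that they cost at least 4.

Let $h_i(t)=-\ln\Pr[X_i>t]\in[0,\infty]$. This is non-decreasing in $t$, and $h_i(M)=\infty$. We call $h_i(t)/c_i$ the *density* of $i$ at $t$. Let $S_t$ be a set attaining $p(t)$. If every variable outside a set $P$ has density at most $\lambda<\infty$ at $t$, then $\sum_{i\in S_t\setminus P}h_i(t)\le\lambda$. Therefore

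$$\Pr[X(P)>t]\le p(t)\exp\Big(\lambda-\sum_{i\in P\setminus S_t}h_i(t)\Big).\tag{3}$$

### 5.1 Levels and Tests

For an integer $j$, let $\theta_i(j)$ be the least $t\in\{0,\dots,M\}$ at which $i$ has density at least $2^j$. Sort the variables by increasing $\theta_i(j)$. The *level* $L_j$ is the shortest prefix of cost at least 4, so $c(L_j)\le5$. Let $\tau_j=\max_{i\in L_j}\theta_i(j)$.

Equivalently, $\tau_j$ is the first threshold at which the variables of density at least $2^j$ cost at least 4. So $\tau_j$ is non-decreasing in $j$, and:

- **(P1)** If $t\ge\tau_j$, every variable in $L_j$ has density at least $2^j$ at $t$.
- **(P2)** If $t<\tau_j$, every variable outside $L_j$ has density less than $2^j$ at $t$.

Since $c(L_j\setminus S_t)\ge3$, inequality (3) gives

$$\Pr[X(L_j\cup L_{j+1})>t]\le p(t)\,e^{2^{j+1}-3\cdot2^j}\le p(t)\qquad\text{for }\tau_j\le t<\tau_{j+1}.\tag{4}$$

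So two adjacent levels match the envelope on a whole range of thresholds. We will locate the relevant levels by probing small parts of them.

For integers $a$ and $d\ge4$, let $\delta_d=4\cdot2^{-d/2}\le1$. Sort $L_{a+d}$ by increasing $\theta_i(a+d-1)$. The *test* $R(a,d)$ is the shortest **suffix** of cost at least $\delta_d$. It costs at most $\delta_d+1/k\le2$. The test *passes* if $X(R(a,d))\le\tau_{a+d}$, and *fails* otherwise.

A failed test should allow us to ignore the levels below $a$. The difficulty is that the variables of the test may lie in $S_t$, in which case the rarity of their failure may already be counted in $p(t)$. Taking a suffix resolves this.

**Lemma 5.1.** *For $t<\tau_a$,*

$$\Pr[R(a,d)\text{ fails and }X(L_a)>t]\le p(t)\exp(-2^{a+d/2}).$$

*Proof.* Write $j=a+d$ and $R=R(a,d)$. Since $2^{j-1}\delta_d-2^a\ge2^{a+d/2}$, it suffices to prove the bound $p(t)\exp(2^a-2^{j-1}\delta_d)$.

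**Case 1: every variable of $R$ has density less than $2^{j-1}$ at $t$.** By (P1), $h_i(\tau_j)\ge h_i(t)+2^{j-1}c_i$ for $i\in R$. So the probability is at most

$$\prod_{i\in R}\Pr[X_i>\tau_j]\prod_{i\in L_a\setminus R}\Pr[X_i>t]\le e^{-2^{j-1}\delta_d}\Pr[X(L_a)>t].$$

By (P2) and (3), the last factor is at most $e^{2^a}p(t)$.

**Case 2: some variable of $R$ has density at least $2^{j-1}$ at $t$.** Since $R$ is a suffix, so does every variable of $L_j\setminus R$. By (P2), these variables all lie in $L_a$. They cost at least 2, so those outside $S_t$ cost at least $1\ge\delta_d$. Now (3), with $P=L_a$ and $\lambda=2^a$, bounds $\Pr[X(L_a)>t]$ as required. $\square$

### 5.2 The LEVEL-SEARCH Algorithm

Let $0<\epsilon\le\frac12$, $J=\lceil\log(1/\epsilon)\rceil$ and $T=J+\lceil K\rceil$. Sort the variables by decreasing density at $\tau_T$, and let $U$ be the shortest prefix of cost at least 4. The algorithm is given in Figure 1. If a variable is requested twice, its first outcome is reused.

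```
LEVEL-SEARCH(w_1, ..., w_l)        /* a schedule for (r, K) */
  [a, b] <- [J, T]
  For i = l-1 down to 1:           /* one round per iteration */
      d <- ceil(4 w_i);  write a_q = a + q*d
      For all q >= 1 with a_q < b, probe test q, namely R(a_{q-1}, d)
      q <- least q >= 1 such that a_q >= b or test q passes
      [a, b] <- [a_{max(q-2, 0)}, min(a_q, b)]
  Last round: probe L_a, ..., L_b, and L_{-J}, ..., L_J, and U
  Output the smallest value observed
```

Figure 1: The LEVEL-SEARCH algorithm.

Two invariants follow directly from the update rule.

- **(I1)** Either $b=T$, or a value at most $\tau_b$ has been observed.
- **(I2)** Either $a=J$, or some test $R(a,d)$ with $d\ge4$ has failed.

**Lemma 5.2.** *The output $Y$ satisfies $\Pr[Y>t]\le(1+2\epsilon)p(t)+\epsilon\,p(0)/M$ for $t=0,\dots,M-1$.*

*Proof.* **Case 1: $t<\tau_{-J}$.** The level $L_{-J}$ is always probed, and $2^{-J}\le\epsilon$. By (P2) and (3), $\Pr[Y>t]\le e^\epsilon p(t)\le(1+2\epsilon)p(t)$.

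**Case 2: $t\ge\tau_T$.** Let $\mu$ be the least density in $U$ at $\tau_T$. By (P1), $\mu\ge2^T\ge(\log M)/\epsilon\ge\ln(M/\epsilon)$. If $\mu=\infty$, then $\Pr[Y>t]=0$. Otherwise (3) gives

$$\Pr[Y>t]\le\Pr[X(U)>\tau_T]\le e^{\mu-3\mu}p(\tau_T)\le\epsilon\,p(0)/M.$$

**Case 3: $\tau_j\le t<\tau_{j+1}$ for some $-J\le j<T$.** Suppose $Y>t$, and let $[a,b]$ be the final interval. By (I1), $j<b$.

If $j<J$ or $j\ge a$, both $L_j$ and $L_{j+1}$ were probed, so the event in (4) occurred. Otherwise $a>j\ge J$, and hence $t<\tau_a$. The level $L_a$ was probed, so by (I2) the event of Lemma 5.1 occurred for this $a$ and some $d\ge4$. A union bound over all these fixed events gives

$$\Pr[Y>t]\le p(t)\Big(1+\sum_{a>J}\sum_{d\ge4}e^{-2^{a+d/2}}\Big)\le p(t)\Big(1+\sum_{a>J}\sum_{d\ge4}2^{-a-d/2}\Big)\le(1+\epsilon)p(t).\qquad\square$$

**Theorem 5.3.** *Let $k,r\ge1$ and $0<\epsilon\le\frac12$, and suppose that every cost is at most $C/k$. There is an $r$-round policy of value at most $(1+\epsilon)\mathrm{OPT}$ and cost $O(\Gamma(k,r,K)+\log\frac1\epsilon)\,C$. It can be run with polynomially many arithmetic operations, comparisons and evaluations of logarithms.*

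*Proof.* Summing Lemma 5.2 over $t$ and applying Lemma 2.1 gives value at most $(1+3\epsilon)\mathrm{OPT}$. We then replace $\epsilon$ by $\epsilon/3$.

After the iteration with index $i$ we have $b-a\le2d\le10w_i$. Initially $b-a=\lceil K\rceil\le10w_\ell$. So iteration $i$ makes at most $10w_{i+1}/(4w_i)$ tests, each of cost at most $2\cdot2^{-w_i}+1/k$. Its cost is at most 5 times the $i$th summand of (1). The last round costs at most $5(10w_1+1)+5(2J+2)$. The total is at most a constant times the price of the schedule, plus $O(\log\frac1\epsilon)$.

It remains to find a good schedule. Cut any schedule at its first term that is at least $K$, round its terms up, and cap them at $\lceil K\rceil$. This at most doubles the price. The best schedule with terms in $\{1,\dots,\lceil K\rceil\}$ is a shortest path with at most $r-1$ edges, and can be found by dynamic programming. Levels and tests are found by sorting. $\square$

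Theorems 3.4 and 5.3 prove the main result. With Lemma 2.2 they give items 1 and 2 of Section 1.1. Taking $k=\lfloor C/\max_ic_i\rfloor$ and $r=\lceil\log K\rceil+1$ gives the cost bound quoted in Section 1.2.

## 6 Arbitrary Costs

With $k=1$, Theorem 5.3 gives overhead $O(rK^{1/r})$ for arbitrary costs. To reach constant overhead we treat the expensive variables separately. An optimal policy can afford only a few of them, and we show that they can be postponed to the end.

Partition the variables into *small* and *large* ones. Let $\bar p$ be the envelope of the small variables with budget $C$. Let $V(z)$ be the least value of $\mathbf E[\min(z,\text{output})]$ over adaptive policies that probe only large variables and have cost at most $C$. As a minimum of non-decreasing concave functions, $V$ is non-decreasing and concave, and $V(0)=0$. Write $\Delta_t=V(t+1)-V(t)$.

**Lemma 6.1.** $\mathrm{OPT}\ge\sum_{t=0}^{M-1}\Delta_t\,\bar p(t)$.

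*Proof.* Give the policy a separate budget $C$ for each kind of variable, which can only help it. A state consists of the current minimum $y$, the unprobed large variables with their remaining budget (denoted $\sigma$), and the same data for the small variables (denoted $\omega$). Define $V_\sigma$ like $V$, starting from $\sigma$. Let $Z_\omega$ be an independent variable on $\{0,\dots,M\}$ whose tail is the envelope of $\omega$.

We claim that every policy has value at least $\mathbf E[V_\sigma(\min(y,Z_\omega))]$ from this state. We use induction on the number of unprobed variables. If the policy stops, its value is $y\ge V_\sigma(y)$, which suffices.

If it probes a large variable $X_i$, leading to $\sigma'$, its value is at least $\mathbf E[V_{\sigma'}(\min(y,X_i,Z_\omega))]$. The claim follows because $\mathbf E[V_{\sigma'}(\min(z,X_i))]\ge V_\sigma(z)$ for each fixed $z$.

If it probes a small variable $X_i$, leading to $\omega'$, its value is at least $\mathbf E[V_\sigma(\min(y,X_i,Z_{\omega'}))]$. Adding $i$ to a feasible set for $\omega'$ gives a feasible set for $\omega$. So $\Pr[\min(X_i,Z_{\omega'})>t]\ge\Pr[Z_\omega>t]$ for all $t$, and the claim follows because $V_\sigma$ is non-decreasing.

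At the initial state, the claim is the lemma. $\square$

**Theorem 6.2.** *Let $x=K^{1/r}$. With arbitrary costs, the overhead of $r$ rounds is $\Omega(x)$ and $O(x\min\{r,\log2x\})$.*

*Proof.* The lower bound is Theorem 3.4 with $k=r+1$, together with Lemma 2.2(2). We have already seen the bound $O(rx)$. Let $s=\lfloor r/(2\log2x)\rfloor$. If $s=0$, then $r<2\log 2x$ and we are done.

Otherwise call a variable small if its cost is at most $C/s$. Run LEVEL-SEARCH on the small variables for $r-s$ rounds, with $k=s$ and $\epsilon=\frac13$, and let $Y$ be its output. Then run the policy attaining $V(Y)$. It makes fewer than $s$ probes, so at most $r$ rounds are used in all.

By Lemma 5.2, the inequality $\Delta_t\le\Delta_0$ and Lemma 6.1, the value is

$$\mathbf E[V(Y)]=\sum_t\Delta_t\Pr[Y>t]\le(1+2\epsilon)\sum_t\Delta_t\,\bar p(t)+\epsilon\Delta_0\,\bar p(0)\le2\,\mathrm{OPT}.$$

By Lemma 2.2(2), the cost is $O((1+r/s)K^{1/(r-s)})\,C$. Here $r/s\le4\log2x$. Since $s\le r/2$, we also have $K^{1/(r-s)}\le x^{1+2s/r}\le x^{1+1/\log2x}\le2x$. $\square$

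## 7 Conclusions

For unit costs, formula (1) gives the trade-off between rounds and budget in MINIMUM-ELEMENT up to an absolute constant. The $\log\log M$ overhead of [8] is what a single round must pay against the adaptive optimum. Further rounds replace it by iterated logarithms when the budget allows many probes, and only by roots when it allows few.

Two questions remain. For arbitrary costs, our bounds are tight when $r$ is fixed and when $r=\Omega(\log\log\log M)$, but in between they differ by the factor $\min\{r,\log 2x\}$ of Theorem 6.2. Is the overhead $\Theta((\log\log M)^{1/r})$ throughout? Also, our adversary relies on the budget being a hard limit on every run. What is the trade-off when only the expected cost is bounded?
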